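# A SHORT PROOF OF THE LOGARITHMIC LOWER BOUND IN DECONVOLUTION WITH UNKNOWN NOISE VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matias (2002) showed that, under Gaussian noise of unknown variance, neither the variance nor the value of the signal density at a point can be estimated faster than $1/\log n$. We give a short elementary proof. It compares two laws of the observations, the second being the first conditioned on an event, and needs one Gaussian tail estimate and the Cauchy–Schwarz inequality. The constants are explicit, and the bound for the variance requires no assumption on the base density. We also show that the truncation level must depend on $n$, as it does in the original proof, although the original statements describe it as fixed.

**Mathematics Subject Classification.** 62C20, 62G05, 62G07.

*Keywords and phrases:* Deconvolution, unknown variance, minimax lower bound, conditioning.

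## 1. INTRODUCTION

Let $Y_1,\dots,Y_n$ be independent copies of $Y=X+\varepsilon$, where $X$ has density $g$ and $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$. For known $\sigma$, the rate at which $g$ can be recovered improves with its smoothness [5, 10]. Matias [8] found that an unknown $\sigma$ imposes a barrier of order $1/\log n$, however smooth $g$ is. The barrier is already present on a one-parameter family, obtained by convolving a given density $g_0$ with truncated Gaussians.

The proof in [8] applies the van Trees inequality along this family. Most of the work goes into the Fisher information: the density of $Y$ is differentiated in the parameter, the derivative is dominated, and the density is bounded from below through a tail condition on $g_0$.

Later work treats other classes. Butucea and Matias [3] found minimax rates when the Fourier transform of $g$ does not decay too quickly; see also [9]. The lower bounds of [3], and those of [1, 4] in related models, use hypotheses designed in the Fourier domain. Kotekal [6] settled the case of bounded means by moment matching. These constructions do not lie in the family attached to a prescribed $g_0$.

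Can the bound be obtained on that family without studying the density of $Y$? We show that it can. The two ends of the family are realized on one probability space, where they differ only by conditioning on an event. Comparing them is then a question about two Gaussian variables, in which $g_0$ plays no part. The truncated Gaussian family is due to Matias. The reduction to two points is Le Cam's [7], and we use it in the Cauchy–Schwarz form familiar from Brown and Low [2]. Working with unobserved variables is the usual data-processing device. Our contribution is the resulting proof, which relies on no result from these papers.

We write $\Phi_\sigma$ for the $N(0,\sigma^2)$ density, $g^*$ for the Fourier transform of $g$, and $\mathbb E_{\sigma,g}$ for expectation under the parameter $(\sigma,g)$. As in [8], $\mathcal G$ is the set of densities with no Gaussian component, that is, not of the form $f*\Phi_s$ with $f$ a density and $s>0$.

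Section 2 states the lower bounds. Section 3 shows why the truncation level cannot be fixed, and Section 4 treats some classes of densities. Section 5 contains the proofs. Those of the lower bounds do not use Sections 3 and 4.

## 2. LOWER BOUNDS

Fix $\sigma_0>0$ and a neighborhood $\mathcal V(\sigma_0)$ of $\sigma_0$. For a real functional $\theta(\sigma,g)$ and a set of densities $\mathcal R$, put
$$
R_n(\theta;\mathcal R)=\inf_{\hat T_n}\ \sup_{\sigma\in\mathcal V(\sigma_0)}\ \sup_{g\in\mathcal R}\Big[\mathbb E_{\sigma,g}\big(\hat T_n-\theta(\sigma,g)\big)^2\Big]^{1/2},
$$
where $\hat T_n$ is any measurable function of $Y_1,\dots,Y_n$.

Let $Z$ be standard normal, and let $Z_\tau$ have the law of $Z$ given $|Z|\le1/\tau$. For a density $g_0$, define
$$
g_{t,\tau}(x)=\mathbb E\,g_0(x-\sqrt t\,Z_\tau),\qquad \mathcal H(g_0,\tau)=\{g_{t,\tau}:0\le t\le\tau^2\}.
$$
This is the family (4) of [8], with its members normalized to have integral one. Set
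$$
\tau_n=(\log n)^{-1/2}.
$$

**Theorem 2.1.** *For every probability density $g_0$,*
$$
\liminf_{n\to\infty}\ (\log n)\,R_n\big(\sigma^2;\mathcal H(g_0,\tau_n)\big)\ \ge\ \frac12 .
$$

**Theorem 2.2.** *Let $x_0\in\mathbb R$, and let $g_0$ be a bounded probability density that is twice differentiable at $x_0$. Then*
$$
\lim_{n\to\infty}\ (\log n)\,R_n\big(g(x_0);\mathcal H(g_0,\tau_n)\big)=\frac{|g_0''(x_0)|}{4}.
$$

Both lower bounds pass to any set $\mathcal R$ that contains $\mathcal H(g_0,\tau)$ for all small $\tau$.

Theorems 2.1 and 2.2 of [8] assert that the corresponding lower limits are positive. They take $g_0$ bounded and impose the following conditions, the third for the pointwise problem only.

- **(A1)** $\mathcal H(g_0,\tau)\subset\mathcal G$ for some $\tau>0$.
- **(A2)** $\int e^{-y^2/2}\big(\int_{-1}^1g_0(y+u)\,du\big)^{-1}dy<\infty$.
- **(A3)** $g_0\in C^3$, the functions $g_0'(x)/x$ and $g_0'''$ are bounded, and $g_0''(0)\ne0$.

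Two conventions of [8] matter when comparing the statements.

First, the path (5) of [8] is built on the translate $g_0(\cdot-x_0)$. Applied to this translate, Theorem 2.2 gives the positive constant $|g_0''(0)|/4$ for every $x_0$. It also shows that the translation is needed when $g_0''(x_0)=0$.

Second, the statements in [8] say "fix $\tau>0$", whereas both proofs conclude by choosing $\tau=\tau_n$. We prove the theorems with exactly this choice. With $\tau$ independent of $n$ they are false, as the next section shows.

## 3. ESTIMATION OF THE NOISE VARIANCE

Gaussian noise does not change the fourth cumulant, but a truncated Gaussian does. This gives estimators with polynomial rates unless the truncation is far enough in the tails.

**Proposition 3.1.** *The bounded density $g_0(x)=1/(\pi\cosh x)$ satisfies (A1), for every $\tau$, as well as (A2) and (A3). Suppose that $\mathcal V(\sigma_0)$ is bounded, and let $\theta$ be $\sigma^2$ or $g(x_0)$. For every fixed $\tau>0$ and every $0<c<1$,*
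$$
R_n\big(\theta;\mathcal H(g_0,\tau)\big)=O(n^{-1/4}),\qquad R_n\big(\theta;\mathcal H(g_0,\tau_n/\sqrt c)\big)=O(n^{-(1-c)/4}).
$$

Thus, in Theorems 2.1 and 2.2, $\tau_n$ can be replaced neither by a constant nor by a larger multiple of itself.

## 4. EXAMPLES

**Example 4.1.** Let $\mathcal R$ be one of the two smoothness classes of [8]. The first consists of the densities whose $m$-th derivative is $\alpha$-Hölder with constant $\beta$. The second consists of those with $\int|g^*(\xi)|^2(1+\xi^2)^\alpha e^{2\rho|\xi|^\nu}d\xi\le A$. For all values of the parameters, both lower bounds hold on the identifiable class $\mathcal R\cap\mathcal G$.

Indeed, if the Fourier transform of a density $g$ vanishes outside $[-4\delta,4\delta]$, then $|g^*|\le1$ gives $\|g^{(j)}\|_\infty\le(4\delta)^{j+1}$. Hence all such densities lie in $\mathcal R$ when $\delta$ is small. Put $k(x)=(\sin\delta x/\delta x)^2$ and $g_0=(\delta/\pi)\,k(\cdot-x_0)$. Then $k^*$ is supported in $[-2\delta,2\delta]$ and $g_0''(x_0)\neq0$.

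For $g\in\mathcal H(g_0,\tau_n)$, let $\tilde g_\ell$ be the density proportional to $g(x)(1-k(x-\ell))$. Its Fourier transform is supported in $[-4\delta,4\delta]$, so it lies in $\mathcal R$. It is continuous and vanishes at $\ell$, so it lies in $\mathcal G$. As $\ell\to\infty$, it tends to $g$ pointwise and in $L^1$. By Fatou's lemma, the risk of any estimator at $(\sigma,g)$ is at most the lower limit of its risks at $(\sigma,\tilde g_\ell)$. Therefore $R_n(\theta;\mathcal R\cap\mathcal G)\ge R_n(\theta;\mathcal H(g_0,\tau_n))$ for both functionals.

**Example 4.2.** Condition (A2) excludes compactly supported $g_0$, but Theorem 2.1 allows them. Since $|\sqrt t\,Z_\tau|\le1$ for $t\le\tau^2$, the bound for $\sigma^2$ holds over the densities supported in $[-M,M]$ when $M>1$. A change of scale gives a bound of the same order for every $M>0$. For bounded means, the exact order $\log\log n/\log n$ is obtained in [6].

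## 5. PROOFS

*Proof of Theorem 2.1.* Put $t=\tau_n^2=1/\log n$ and $\sigma_1^2=\sigma_0^2-t$. Take $n$ so large that $t\le\sigma_0^2/2$ and $\sigma_1\in\mathcal V(\sigma_0)$. Let
$$
X\sim g_0,\qquad U\sim N(0,t),\qquad V\sim N(0,\sigma_1^2)
$$
be independent, and set
$$
W=U+V,\qquad Y=X+U+V,\qquad B=\{|U|\le1\}.
$$

Since $W\sim N(0,\sigma_0^2)$, the variable $Y=X+W$ follows the model with parameter $(\sigma_0,g_0)$. Given $B$, the variables $X,U,V$ are still independent, and $U$ has the law of $\sqrt t\,Z_{\tau_n}$. So, given $B$, the same variable $Y=(X+U)+V$ follows the model with parameter $(\sigma_1,g_1)$, where $g_1=g_{t,\tau_n}\in\mathcal H(g_0,\tau_n)$.

We need one estimate, which is proved below.

**Lemma 5.1.** *The variable $q=\mathbb P(B^c\mid W)$ satisfies $\mathbb E q^2=o(1/n)$.*

Take $n$ independent copies of the construction, indexed by $i$, and put
$$
\Lambda=\prod_{i=1}^n\frac{1-q_i}{\mathbb P(B)} .
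$$
Each $Y_i$ is a function of $(X_i,W_i)$, and $X_i$ is independent of $(U_i,W_i)$. Conditioning on all the pairs $(X_i,W_i)$ therefore gives, for any nonnegative $F=F(Y_1,\dots,Y_n)$,
$$
\mathbb E_{\sigma_1,g_1}F=\mathbb E[F\mid B_1\cap\dots\cap B_n]=\mathbb E[\Lambda F]. \tag{1}
$$
The factors of $\Lambda$ are independent with mean one, and $\mathbb P(B)\to1$. By Lemma 5.1,
$$
\mathbb E\Lambda^2=\Big(1+\frac{\operatorname{Var}q}{\mathbb P(B)^2}\Big)^n\longrightarrow1 .
$$

Let $\theta$ be any functional, and write $\theta_j=\theta(\sigma_j,g_j)$. Suppose that $\hat T_n$ has root mean square error at most $r$ at both parameters. The triangle inequality, (1) and the Cauchy–Schwarz inequality give
$$
|\theta_1-\theta_0|\le\mathbb E_{\sigma_1,g_1}|\hat T_n-\theta_1|+\mathbb E\big[\Lambda\,|\hat T_n-\theta_0|\big]\le r\big(1+\sqrt{\mathbb E\Lambda^2}\big).
$$
Consequently,
$$
R_n\big(\theta;\mathcal H(g_0,\tau_n)\big)\ \ge\ \frac{|\theta_1-\theta_0|}{2+o(1)} . \tag{2}
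$$
For $\theta=\sigma^2$, the numerator is $t=1/\log n$. $\square$

*Proof of Lemma 5.1.* Given $W$, the variable $U$ is normal with mean $\mu=tW/\sigma_0^2$ and variance $t(1-t/\sigma_0^2)\in[t/2,t]$. Its conditional density is thus at most $(\pi t)^{-1/2}e^{-(u-\mu)^2/(2t)}$. Since $(u-\mu)^2\ge2|u-\mu|-1\ge2|u|-2|\mu|-1$ and $e^{-1/t}=1/n$,
$$
q\ \le\ \frac{e^{(|\mu|+1/2)/t}}{\sqrt{\pi t}}\int_{|u|>1}e^{-|u|/t}\,du\ =\ 2\sqrt{\frac{t}{\pi n}}\ e^{|W|/\sigma_0^2}.
$$
The law of $W$ is Gaussian and does not depend on $n$. Hence $\mathbb Eq^2=O(t/n)=o(1/n)$. $\square$

*Proof of Theorem 2.2.* The function
$$
D(u)=\frac{g_0(x_0+u)+g_0(x_0-u)-2g_0(x_0)}{u^2}
$$
tends to $g_0''(x_0)$ as $u\to0$. Since $g_0$ is bounded, so is $D$. For any sequence $t=t_n\in(0,\tau_n^2]$, symmetry and dominated convergence give
$$
g_{t,\tau_n}(x_0)-g_0(x_0)=\frac t2\cdot\frac{\mathbb E\big[Z^2D(\sqrt t\,Z)\,\mathbf 1_{|Z|\le1/\tau_n}\big]}{\mathbb P(|Z|\le1/\tau_n)}=\frac t2\big(g_0''(x_0)+o(1)\big). \tag{3}
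$$
Taking $t=\tau_n^2$ and applying (2) to $\theta=g(x_0)$ proves the lower bound.

As the sequence was arbitrary, (3) is uniform in $t\le\tau_n^2$. The constant estimator $g_0(x_0)+\tau_n^2g_0''(x_0)/4$ then gives the matching upper bound. $\square$

**Remark 5.2.** For a set $\mathcal R$ containing $\mathcal H(g_0,\tau)$ for all small $\tau$, even Lemma 5.1 can be omitted. Run the same argument with $t=\tau^2=1/(2\log n)$. Then $\mathbb P(B^c)\le e^{-1/(2t)}=1/n$, so that $\Lambda\le(1-1/n)^{-n}\le4$. This gives $R_n(\theta;\mathcal R)\ge|\theta_1-\theta_0|/5$, and hence the order $1/\log n$ in both problems.

*Proof of Proposition 3.1.* Condition (A2) follows from $g_0(x)\ge e^{-|x|}/\pi$. Condition (A3) holds because $g_0$ is even, has bounded derivatives of all orders, and $g_0''(0)=-1/\pi$.

Put $a=1/\tau$ and $b=2a\Phi_1(a)/\mathbb P(|Z|\le a)$. Integration by parts and the Riemann–Lebesgue lemma give
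$$
\mathbb Ee^{isZ_\tau}=b\,\frac{\sin as}{as}+o(1/s),\qquad s\to\infty .
$$
So $g_{t,\tau}^*(\xi)=\mathbb Ee^{i\sqrt t\xi Z_\tau}/\cosh(\pi\xi/2)$ is not $O(e^{-\eta\xi^2})$ for any $\eta>0$. This rules out a Gaussian component and proves (A1).

Let $v=\mathbb EZ_\tau^2$. Integration by parts also gives $v=1-b$ and $\mathbb EZ_\tau^4=3v-a^2b$. The fourth cumulant of $Z_\tau$ is therefore
$$
\kappa=\mathbb EZ_\tau^4-3v^2=-b\,(a^2-3v).
$$
The density of $Z_\tau$ is strictly decreasing in $|z|$ on $[-a,a]$, so $v$ is smaller than the variance $a^2/3$ of the uniform law. Thus $\kappa\ne0$.

Let $\gamma_2$ and $\gamma_4$ be the second and fourth cumulants of $g_0$. Under $(\sigma,g_{t,\tau})$, the variable $Y$ is centered and
$$
\mathbb EY^2=\gamma_2+vt+\sigma^2,\qquad \mathbb EY^4-3(\mathbb EY^2)^2=\gamma_4+\kappa t^2 .
$$
Write $\hat m_j=n^{-1}\sum_iY_i^j$. The eighth moment of $Y$ is bounded uniformly in $\tau$, $t\le\tau^2$ and $\sigma\in\mathcal V(\sigma_0)$. Hence $\hat m_2$ and $\hat m_4-3\hat m_2^2$ estimate these two quantities with root mean square error $O(n^{-1/2})$, uniformly.

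Define $\hat t\ge0$ by letting $\hat t^{\,2}$ be the point of $[0,\tau^4]$ nearest to $(\hat m_4-3\hat m_2^2-\gamma_4)/\kappa$. Then
$$
\mathbb E(\hat t-t)^2\le\mathbb E|\hat t^{\,2}-t^2|=O\big(n^{-1/2}/|\kappa|\big).
$$
Estimate $\sigma^2$ by $\hat m_2-\gamma_2-v\hat t$, and $g(x_0)$ by $g_{\hat t,\tau}(x_0)$. We have $v\le1$ and, since $\mathbb EZ_\tau=0$,
$$
|\partial_tg_{t,\tau}(x_0)|=\frac{\big|\mathbb E\big[Z_\tau\big(g_0'(x_0-\sqrt t\,Z_\tau)-g_0'(x_0)\big)\big]\big|}{2\sqrt t}\le\frac{\|g_0''\|_\infty}2 .
$$
Both estimators therefore have root mean square error $O(n^{-1/2}+n^{-1/4}|\kappa|^{-1/2})$.

For fixed $\tau$, this is $O(n^{-1/4})$. For $a^2=c\log n$ and large $n$, we have $|\kappa|\ge e^{-a^2/2}=n^{-c/2}$, and the error is $O(n^{-(1-c)/4})$. $\square$
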